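# Big Integers or Auxiliary Variables: Trade-offs for Orders in Certified Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry breaking can be certified with the dominance rule of VeriPB, which compares assignments in an order chosen by the proof. Anders et al. (2025) gained a linear factor by encoding this order with auxiliary variables instead of big integers. We ask whether other orders can do better.

Call a proof *descending* if it changes the input variables only by symmetries and never increases them lexicographically. Its orders and extension variables are arbitrary. We construct instances of size $\Theta(n)$ on which every descending proof with at most $2^{n/5}$ steps, and at most $t$ auxiliary variables per order, has a step that uses $\Omega(n+n^2/2^t)$ bits of the order. If symmetries are applied only in dominance steps, there are more than $n$ such steps. The bound is tight up to a factor $O(\log^2 n)$ for every $t$, and up to a constant for the two existing encodings.

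When orders have constantly many auxiliary variables and polynomially bounded coefficients, descending proofs need exponential size. With such orders the whole system, descending or not, is polynomially equivalent to DRAT for refuting CNF formulas. It then admits no polynomial-time proof logging for general symmetry breaking unless PLS = FP.

## 1 Introduction

A combinatorial solver can save much of its search by discarding assignments that are symmetric to others. The usual device is the *lex-leader* constraint $\vec x\le_{\rm lex}\sigma(\vec x)$ for a symmetry $\sigma$ (Crawford et al. 1996). This constraint removes solutions, so a certifying solver cannot justify it by implication alone. No efficient general justification is known in the DRAT format (Wetzler, Heule, and Hunt 2014).

Bogaerts et al. (2023) gave one in VeriPB. Their *dominance* rule adds a constraint if every solution that violates it can be made strictly smaller in an order declared by the proof. They declare the lexicographic order by the inequality $\sum_i 2^{n-i}(v_i-u_i)\ge 0$, which has $\Theta(n^2)$ bits. Anders et al. (2025) extended the system to orders with auxiliary variables. With $2n-1$ of these the order has size $O(n)$, and a symmetry moving $k$ variables is checked in time $O(n)$ instead of $O(n^2+nk^2)$. They note that this can still far exceed $k$, because the checker goes through the whole order for each symmetry.

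These bounds concern two encodings of one order, and the proof system permits much more. A proof can use a partial order, define it over extension variables, replace it along the way, or first break other symmetries that are more convenient. Counting the bits of one inequality does not rule out savings from any of these options.

We prove lower bounds that allow all of them. The bounds apply to *descending* proofs, which change the input variables only by symmetries and never increase them lexicographically. Both methods above produce such proofs. Our instances have size $\Theta(n)$ and $\Theta(n)$ symmetries of constant average support. Unless it has exponentially many steps, a descending proof with $t$ auxiliary variables per order contains a step that uses order constraints of total size
$$\Omega(n+n^2/2^t).$$
If symmetries are applied only in dominance steps, as in both methods, there are more than $n$ such steps. Within this class of proofs, and for checkers that read the constraints they use, the linear cost per symmetry is therefore optimal. So is the quadratic cost without auxiliary variables. If coefficients are polynomially bounded, the gain from auxiliary variables becomes exponential, and $(1+o(1))\log n$ of them are necessary and sufficient for descending proofs of polynomial size.

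We also prove results that do not assume descent. If orders have polynomially bounded coefficients and constantly many auxiliary variables, then VeriPB is polynomially equivalent to DRAT as a refutation system. In contrast, Kołodziejczyk and Thapen (2024) showed that with big integers it simulates the quantified system $G_1$, which is believed to be stronger.

We follow Kołodziejczyk and Thapen in reading dominance as local search. We bound how often this search can use one proof step by adapting the fooling-set argument for the greater-than function (Kushilevitz and Nisan 1997). Hojny (2021) proved coefficient lower bounds for integer formulations of a given set, whereas here the proof chooses which relation to encode. Our instances build on work of Scheder and Tantow (2025a; 2025b), who showed that finding a local lexicographic minimum is PLS-complete even for commuting permutations, and that descent along the given generators can be exponentially long. Like them, we use two copies of a circuit (Krentel 1990) and an encoding due to Buchheim and Jünger (2005). We add a fingerprint that keeps descent long even when exponentially many further symmetries are available.

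Section 2 fixes notation, and Section 3 turns proofs into algorithms. Section 4 constructs the instances, Section 5 gives the lower bounds, and Section 6 gives a nearly matching upper bound. Section 7 discusses what remains open. The proofs are in Appendices A–D.

## 2 Preliminaries

A *pseudo-Boolean constraint* is an inequality $\sum_i a_i\ell_i\ge A$ over literals, with positive integer coefficients. Its *size* is the total bit length of the $a_i$, and we write $|Q|$ for the size of a constraint $Q$. We write $F\vdash G$ for a cutting planes derivation. A *substitution* $\omega$ maps variables to literals or constants, and an assignment $\alpha$ satisfies $F{\upharpoonright}_\omega$ exactly when $\alpha\circ\omega$ satisfies $F$. Logarithms are binary.

### 2.1 The VeriPB Proof System

We use the decision version of the system of Anders et al. (2025).

**Orders.** An order consists of two formulas $\mathcal S(\vec u,\vec v,\vec a)$ and $\mathcal O(\vec u,\vec v,\vec a)$ and a list $\vec z$ of variables. The *auxiliary variables* $\vec a$ occur nowhere outside the order. The *specification* $\mathcal S$ is a list of constraints $C_i$ with witnesses $\omega_i$ that move only auxiliary variables, such that
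$$\{C_1,\dots,C_{i-1},\neg C_i\}\vdash\{C_1,\dots,C_i\}{\upharpoonright}_{\omega_i}.$$
Applying the witnesses of violated constraints in turn extends any values of $\vec u,\vec v$ to a model of $\mathcal S$.

We write $\mathcal S(\alpha,\beta,\rho)$ for the value of $\mathcal S$ at $\vec u=\alpha(\vec z)$, $\vec v=\beta(\vec z)$, $\vec a=\rho$, and likewise for other formulas. Then $\alpha\preceq\beta$ means that $(\mathcal S\cup\mathcal O)(\alpha,\beta,\rho)$ holds for some $\rho$. The proof must supply derivations
$$\mathcal S(\vec u,\vec u,\vec a)\vdash\mathcal O(\vec u,\vec u,\vec a),\tag{1}$$
$$(\mathcal S\cup\mathcal O)(\vec u,\vec v,\vec a)\cup(\mathcal S\cup\mathcal O)(\vec v,\vec v',\vec b)\cup\mathcal S(\vec u,\vec v',\vec c)\vdash\mathcal O(\vec u,\vec v',\vec c),\tag{2}$$
which make $\preceq$ reflexive and transitive.

Throughout, $t$ is the number of auxiliary variables of an order and $w$ is the largest bit length of a coefficient in it. The case $t=0$ is the system of Bogaerts et al. (2023). Order constraints without variables are necessarily true, and we discard them.

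**Proof Rules.** A proof maintains an order, a *core* set $\mathcal C$ and a *derived* set $\mathcal D$. It starts with the trivial order, $\mathcal C=F$ and $\mathcal D=\emptyset$. Each step is of one of the following kinds.

- A *plain step* adds to $\mathcal D$ a constraint derived from $\mathcal C\cup\mathcal D$, copies constraints from $\mathcal D$ to $\mathcal C$, or deletes constraints from $\mathcal D$.
- A *redundance step* with witness $\omega$ adds $C$ to $\mathcal D$, given
$$\mathcal C\cup\mathcal D\cup\{\neg C\}\cup\mathcal S(\vec z{\upharpoonright}_\omega,\vec z,\vec a)\vdash(\mathcal C\cup\mathcal D\cup\{C\}){\upharpoonright}_\omega\cup\mathcal O(\vec z{\upharpoonright}_\omega,\vec z,\vec a).\tag{3}$$
- A *dominance step* with witness $\omega$ adds $C$ to $\mathcal D$, given a derivation of $\mathcal C{\upharpoonright}_\omega\cup\mathcal O(\vec z{\upharpoonright}_\omega,\vec z,\vec a)$ from the premises of (3), and
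$$\mathcal C\cup\mathcal D\cup\{\neg C\}\cup(\mathcal S\cup\mathcal O)(\vec z,\vec z{\upharpoonright}_\omega,\vec a)\vdash\bot.\tag{4}$$
- A *checked deletion* removes $C$ from $\mathcal C$, given a redundance step deriving $C$ from $\mathcal C\setminus\{C\}$ alone.
- A *reset*, allowed when $\mathcal D=\emptyset$, may change the order and delete arbitrary core constraints.

A step with a witness *applies* to $\alpha$ if $\alpha$ falsifies $C$ and satisfies the core and derived constraints available to that step. We write $|\Pi|$ for the bit length of a proof $\Pi$, including its input formula.

**Definition 1.** Let $\mathcal Q$ be the set of constraints of $\mathcal S\cup\mathcal O$ whose instances are used in the derivation (4) of a dominance step. The *load* of the step is $\lambda=\sum_{Q\in\mathcal Q}|Q|$.

Unused constraints are free, so this measure allows for the lazy loading of Anders et al. A checker that reads each order constraint used in a step reads at least $\lambda$ bits.

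### 2.2 Symmetry Breaking

A *symmetry* of a CNF formula $F$ is a permutation of its literals that respects negation and preserves the set of clauses. An *instance* consists of $F$, an ordering of its variables, and a list of symmetries. Its size is the number of literal occurrences in $F$ plus the total size of the supports.

A *symmetry-breaking proof* is a derivation from $F$ whose final constraints entail $F$ and the condition $\alpha\le_{\rm lex}\alpha\circ\sigma$ for every listed $\sigma$. Any encoding of these conditions is allowed. The relation $\le_{\rm lex}$ always refers to the variables of $F$.

**Definition 2.** A symmetry-breaking proof is *descending* if the witness $\omega$ of each step satisfies two conditions:

1. On the variables of $F$, it is a symmetry of $F$, possibly the identity.
2. If the step applies to a model $\alpha$ of $F$, then $\alpha\circ\omega\le_{\rm lex}\alpha$.

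A descending proof is *direct* if only dominance steps move variables of $F$.

The symmetries used need not be on the list, and witnesses may act arbitrarily on extension variables. The proofs of Bogaerts et al. and of Anders et al. are direct.

## 3 Running a Proof

A proof describes how to repair a model of $F$ until it satisfies the derived constraints. Each dominance step acts as a loop in this repair. We show that a loop can run for long only if its load is large.

### 3.1 The Repair Procedure

Consider a proof with $L$ steps, and let $\mathcal C_j,\mathcal D_j$ be the sets after step $j$. Procedures $P_0,\dots,P_L$ act on a current assignment $\alpha$. To *fire* a step is to replace $\alpha$ by $\alpha\circ\omega$. The procedure $P_0$ does nothing, and $P_j$ depends on the kind of step $j$.

| Step $j$ | Procedure $P_j$ |
|---|---|
| reset | do nothing |
| plain | call $P_{j-1}$ |
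| checked deletion of $C$ | fire if $C$ is false; call $P_{j-1}$ |
| redundance for $C$ | call $P_{j-1}$; fire if $C$ is false |
| dominance for $C$ | call $P_{j-1}$; while $C$ is false, fire and call $P_{j-1}$ |

A *run* starts from a total assignment satisfying $F$ and calls $P_1,\dots,P_L$ in turn.

**Lemma 1.** *In a run, $P_j$ is always entered with a model of $\mathcal C_j$ and left with a model of $\mathcal C_j\cup\mathcal D_j$. A step fires only when it applies, and then $\alpha\circ\omega\preceq\alpha$. An initial segment of the run with $H$ dominance firings has at most $(L+1)(L+H)$ calls and at most that many firings.*

### 3.2 Signatures

The *left value* of an order constraint at $\alpha$ is the sum of its terms over $\vec u$ when $\vec u=\alpha(\vec z)$. The constraint sees its first argument only through this number.

**Definition 3.** A *signature* of a dominance step is a nonempty set of at most $2^t$ constraints from $\mathcal Q$, together with one possible left value for each. The *capacity* of a proof is the total number of signatures of its dominance steps.

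When a step fires at $\alpha$, one signature explains why $\alpha\not\preceq\alpha\circ\omega$. All later assignments under the same order lie below $\alpha\circ\omega$, so this explanation cannot apply to them.

**Lemma 2.** *In any run, the number of firings of a dominance step is at most its number of signatures.*

**Lemma 3.** *A dominance step of load $\lambda$ has at most*
$$\min\Big\{4^{\lambda},\;2^{6\sqrt{2^t\lambda}},\;(\lambda2^w)^{2^t}\Big\}$$
*signatures.*

### 3.3 Eliminating Dominance

The run and its analysis are simple enough to be carried out in extended resolution.

**Theorem 1.** *A refutation $\Pi$ of a CNF formula with capacity $K$ can be translated into extended resolution, and hence into DRAT, in time polynomial in $|\Pi|$ and $K$. In particular:*

1. *For each constant $c$, the restriction of VeriPB to orders with $t\le c$ and $w\le c\log|\Pi|$ is polynomially equivalent to DRAT.*
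2. *If no order has auxiliary variables, the translation takes time $2^{O(\sqrt{|\Pi|})}$.*

Coefficients outside the orders are not restricted.

## 4 Symmetries Without Shortcuts

We now need instances on which the repair takes exponentially many steps. We first express local search for a circuit as symmetry breaking, with linear overhead. We then choose a circuit for which additional symmetries do not help.

### 4.1 From Circuits to Instances

Let $\Gamma$ be a circuit with cells $1,\dots,N$. The first $n$ cells hold an input $x$. Each later cell is a function of at most three earlier cells or *parameters* $\vec p$. Designated cells give a successor $f(x)\in\{0,1\}^n$ and a binary number $\mathrm{val}(x)$ of at most $N$ bits.

**States.** There are two *registers* $b\in\{0,1\}$. Each has a flag $\ell^b_j$ and a value $c^b_j$ for every cell $j$. A selector bit $\pi$ makes register $\pi$ *active* and the other one *passive*. A mode bit $e$ indicates whether the passive register is being erased ($e=1$) or written ($e=0$). A *state* $y$ is an assignment to all these variables.

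A cell of a register is *live* if its flag is 1. It is *faulty* unless one of the following holds:

- Its flag and value are both 0.
- It is live, the preceding cell (if any) is live, and, if it is a gate, its value agrees with its inputs in that register.

A register without faults holds the first $h$ cells of a correct evaluation, followed by zeros. We call $h$ its *length*.

**Costs.** The *cost* of a state is the following sequence of bits $g_1,\dots,g_m$, compared lexicographically:

1. For each register and $j=1,\dots,N$: whether cell $j$ is faulty.
2. For $j=1,\dots,N$: whether active cell $j$ is not live.
3. For $j=1,\dots,n$: whether $e=0$ and passive cell $j$ is live and differs from bit $j$ of the successor in the active register.
4. The bits of $\mathrm{val}$ in the active register, most significant first.
5. The bit $e$.
6. For $j=1,\dots,N$: whether the flag of passive cell $j$ equals $e$.

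Here $m=O(N)$, and each $g_i$ reads between one and eight variables. A state is *valid* if all bits in groups 1–3 are zero.

A *move* flips one of the sets $\{\ell^b_j\}$, $\{c^b_j\}$, $\{\ell^b_j,c^b_j\}$, $\{e\}$ or $\{\pi,e\}$. A state is *locally optimal* if no move lowers its cost. The intended descent erases the passive register, evaluates the successor in it, and exchanges the roles of the registers.

**Lemma 4.** *Every locally optimal state is valid, and its active input $x$ satisfies $\mathrm{val}(f(x))\ge\mathrm{val}(x)$.*

**The Formula.** Let $Y_i$ be the set of state variables read by $g_i$, and write $y\oplus T$ for $y$ with the variables in $T$ flipped. For each $i$ and each $T\subseteq Y_i$, introduce a variable $d_{i,T}$. The formula $F$ expresses
$$d_{i,T}=g_i(y\oplus T,\vec p)\tag{5}$$
by one clause for each assignment to the variables read by $g_i$.

To exclude unintended symmetries, list the state variables and parameters as $v_1,\dots,v_R$ and take new variables $q_1,\dots,q_R$. Add the clauses $q_1$, $\overline q_i\lor q_{i+1}$ for $i<R$, and $q_i\lor v_i$ for all $i$. If $v_i$ is a state variable, add $q_i\lor\overline v_i$ as well.

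For a move $\mu$, let $\sigma_\mu$ negate the variables in $\mu$ and send $d_{i,T}$ to $d_{i,T\triangle(\mu\cap Y_i)}$. The instance $I(\Gamma)$ consists of $F$, the maps $\sigma_\mu$, and any variable ordering that begins with $d_{1,\emptyset},\dots,d_{m,\emptyset}$.

**Lemma 5.** *The maps $\sigma_\mu$ are symmetries, and $I(\Gamma)$ has size $\Theta(N)$. Models of $F$ correspond bijectively to pairs $(y,\vec p)$. Every symmetry $\tau$ of $F$ acts on models as $(y,\vec p)\mapsto(y\oplus\mu_\tau,\vec p)$ for a fixed set $\mu_\tau$, and for $\sigma_\mu$ this set is $\mu$.*

The cost comes first in the variable ordering. Hence a lexicographic decrease never raises the cost, and a model satisfying all lex-leader conditions has a locally optimal state.

### 4.2 Fingerprints

Let $\Gamma_n$ compute $\mathrm{val}(x)=x$ and $f(x)=\max(x-1,0)$. Spielman (1996) constructed binary codes of constant rate and constant relative distance with encoding circuits of linear size. Repeating each codeword a constant number of times gives a code $E$ on $n$-bit messages with length $O(n)$ and distance at least $10n$.

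The circuit $\Gamma_n$ also computes $E(x)$. It has parameters $p_{i,0},p_{i,1}$ for each code position $i$, and its last cells hold the *fingerprint* bits $p_{i,E(x)_i}$. Thus $N=\Theta(n)$. Put $I_n=I(\Gamma_n)$.

The *start state* has $\pi=e=0$, the full evaluation on $x=2^n-1$ in register 0, and zeros in register 1. For a family $\Delta$ of sets of state variables, a *$\Delta$-descent* is a sequence of states in which each transition flips a set in $\Delta$ and does not raise the cost. To skip a counter value, a transition would have to predict many fingerprint bits.

**Lemma 6.** *Let $n$ be sufficiently large and $|\Delta|\le2^{n+1}$. For some value of $\vec p$, every $\Delta$-descent from the start state to a locally optimal state has at least $2^n-1$ transitions.*

## 5 Lower Bounds for Proof Logging and Checking

A run of a descending proof is a descent. Call a dominance step *busy* if it fires more than $2^{n/2}$ times in some run. Throughout this section, $n$ is sufficiently large.

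**Lemma 7.** *Every descending proof for $I_n$ with at most $2^{n/5}$ steps has a busy step. If the proof is direct, it has more than $n$ busy steps.*

A busy step has more than $2^{n/2}$ signatures by Lemma 2. Solving the three bounds of Lemma 3 for $\lambda$ gives our main result.

**Theorem 2.** *Every descending proof for $I_n$ with at most $2^{n/5}$ steps has a dominance step of load*
$$\lambda>\max\Big\{\frac n4,\;\frac{n^2}{144\cdot2^t},\;2^{\,n/2^{t+1}-w}\Big\},$$
*where $t$ and $w$ belong to the order in force at that step. If the proof is direct, it has more than $n$ such steps.*

Such a direct proof has total load $\Omega(n^2)$, and $\Omega(n^3)$ if it uses no auxiliary variables. Since $I_n$ lists $\Theta(n)$ symmetries, the methods of Anders et al. and of Bogaerts et al. attain these two bounds.

The third term matters when $w=O(\log n)$. For constant $t$, every descending proof then has size $2^{\Omega(n)}$, while the proof of Anders et al. has $O(n)$ steps. More generally, polynomial size requires $t\ge\log n-\log\log n-O(1)$.

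Anders et al. use linearly many auxiliary variables, and this too is necessary if the order is to be checked at linear cost. Define the *setup cost* $T$ of an order as the size of $\mathcal O$ plus, for each $i$, the sizes of those specification constraints among $C_1,\dots,C_i$ that contain a variable moved by $\omega_i$. These are the constraints that give rise to proof goals. The order of Anders et al. has $T=O(n)$.

**Theorem 3.** *Every descending proof for $I_n$ with at most $2^{n/5}$ steps uses an order with $T=\Omega\big(n^2/(1+t\log n)\big)$. If this order has $T=O(n)$, then it has $t=\Omega(n)$.*

The descending condition is essential to this argument, since a locally optimal state of $I_n$ is easy to write down. For arbitrary proofs we obtain a conditional result. *Circuit local search* is the problem of finding $x$ with $\mathrm{val}(f(x))\ge\mathrm{val}(x)$ for a given circuit without parameters. It contains the PLS-complete problem FLIP (Johnson, Papadimitriou, and Yannakakis 1988), by taking $f(x)$ to be the best neighbour of $x$.

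**Theorem 4.** *Suppose that a polynomial-time algorithm produces, for every instance of size at most $N$, a symmetry-breaking proof of capacity at most $K(N)$. Then circuit local search with $N$ cells is solvable in time $N^{O(1)}\big(1+K(O(N))\big)$. Consequently:*

1. *If its orders have $t=O(1)$ and $w=O(\log N)$, then PLS = FP.*
2. *If its orders have $2^tw\le N^{o(1)}$, or all its loads are $N^{o(1)}$, then every PLS problem is solvable in time $2^{N^{o(1)}}$.*
3. *If its orders have $t=0$ and size $O(N^{2-\varepsilon})$ for a fixed $0<\varepsilon\le1$, then circuit local search is solvable in time $2^{O(N^{1-\varepsilon/2})}$.*

## 6 Orders with Few Auxiliary Variables

Theorem 2 allows each auxiliary variable to halve the load, and this can almost be achieved. We split the variables into blocks. The auxiliary variables name, in binary, the first block in which two assignments differ, and record the outcome of the comparison.

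**Theorem 5.** *Let an instance have $n$ variables, and let $1\le t\le\lceil\log n\rceil+1$. In polynomial time one can construct a direct proof whose order has $t$ auxiliary variables, coefficients at most $2^{\lceil n/2^{t-1}\rceil}$, and size $O(t^2n+tn^2/2^t)$.*

The load of a step never exceeds the size of the order, so the bound $\Omega(n+n^2/2^t)$ is tight up to a factor $O(\log^2n)$. With $\lceil\log n\rceil+1$ auxiliary variables, coefficients 1 and 2 suffice.

## 7 Concluding Remarks

Among direct proofs of subexponential length, the encoding of Anders et al. has optimal worst-case load per symmetry, and its linear gain over orders without auxiliary variables cannot be matched by a better choice of such an order. Among all proofs, dominance can go beyond DRAT only through big integers or an unbounded number of auxiliary variables in its orders.

The bound per symmetry does not cover proofs in which one dominance step serves many symmetries, or checkers that avoid rereading the constraints they use. We also have no unconditional bound for non-descending proofs. It remains open to close the logarithmic gap between Theorems 2 and 5, and to determine the trade-off for structured groups such as row and column symmetries.

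## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** We use induction along the run. A top-level call of $P_j$ receives a model of $\mathcal C_{j-1}\cup\mathcal D_{j-1}$, and this set contains $\mathcal C_j$. After a reset, $\mathcal D_j$ is empty. For a plain step, $\mathcal C_{j-1}\subseteq\mathcal C_j$, and $\mathcal C_{j-1}\cup\mathcal D_{j-1}$ entails $\mathcal C_j\cup\mathcal D_j$.

In the other cases, the induction hypothesis shows that the step applies whenever it fires. Choose $\rho$ with $\mathcal S(\alpha\circ\omega,\alpha,\rho)$. Soundness of cutting planes gives $\alpha\circ\omega\preceq\alpha$. It also shows that $\alpha\circ\omega$ satisfies $\mathcal C_j\cup\mathcal D_j$ for redundance, and $\mathcal C_{j-1}$ for dominance and checked deletion. This is what the following return or call requires.

Link each call to its first subcall. The calls then form chains of decreasing index, each of length at most $L+1$. Every chain begins with a top-level call or immediately after a dominance firing, so there are at most $L+H$ chains. Each contains at most $L$ firings of steps other than dominance steps. The total number of firings is at most $H+L(L+H)$. ∎

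**Proof of Lemma 2.** Suppose that the step fires at $\alpha$. By (4), for each of the $2^t$ assignments $\rho$ some constraint $Q_\rho\in\mathcal Q$ is false at $(\alpha,\alpha\circ\omega,\rho)$. Give this firing the signature formed by the constraints $Q_\rho$ and their left values at $\alpha$.

Suppose that a later firing, at $\beta$, has the same signature. Then each $Q_\rho$ is false at $(\beta,\alpha\circ\omega,\rho)$, so $\beta\not\preceq\alpha\circ\omega$. However, calls never descend past a reset, so all firings between these two use the same order. Lemma 1, reflexivity and transitivity give $\beta\preceq\alpha\circ\omega$, a contradiction. ∎

**Proof of Lemma 3.** Let $\nu_Q$ be the number of left values of $Q$. These values are the subset sums of its coefficients over $\vec u$. Hence $\nu_Q\le2^{|Q|}$ and $\nu_Q\le|Q|2^w$.

A signature either omits $Q$ or gives it one value, so there are at most $\prod_Q(1+\nu_Q)\le4^\lambda$ signatures. A signature can also be listed, with repetitions, as $2^t$ pairs of a constraint and a value. There are at most $\lambda2^w$ such pairs, which gives the third bound.

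For the second bound, put $s=|Q|$. Fewer than $\sqrt s$ coefficients of $Q$ have more than $\sqrt s$ bits, and these have at most $2^{\sqrt s}$ subset sums. The remaining coefficients have at most $s2^{\sqrt s}$ subset sums. Since $\log s\le2\sqrt s$,
$$\nu_Q\le2^{4\sqrt{|Q|}}.\tag{6}$$

Put $r=2^t$. If $r>\lambda$, the second bound follows from the first. Otherwise, since $\mathcal Q$ has at most $\lambda$ members, it has at most $(\mathrm e\lambda/r)^r\le2^{2\sqrt{r\lambda}}$ subsets of size at most $r$. Here we used $\log(\mathrm e\xi)\le2\sqrt\xi$ for $\xi\ge1$. By (6) and the Cauchy–Schwarz inequality, each subset admits at most $2^{4\sqrt{r\lambda}}$ choices of values. ∎

**Proof of Theorem 1.** We use Cook's theorem that extended resolution polynomially simulates every propositional proof system whose soundness is provable in the theory PV (Cook 1975; see Krajíček 2019). PV has induction for polynomial-time predicates and proves the pigeonhole principle for explicitly given lists.

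A *padded refutation* consists of $\Pi$ and the following data for each dominance step:

- For each $Q\in\mathcal Q$, the tables of subset sums of each prefix of its coefficients over $\vec u$.
- A list of signatures that contains all singletons and is closed under adding a further constraint with a tabulated value, up to $2^t$ constraints.

These conditions can be checked in time polynomial in the padded length, so padded refutations form a proof system. Each left value gives a singleton signature, so the padding can be produced in time polynomial in $|\Pi|$ and $K$. It remains to prove soundness in PV.

Let $K'$ be the total length of the lists, and suppose that $\alpha$ satisfies $F$. Simulate the run from $\alpha$ until it ends or exceeds $(L+1)(L+K')$ calls. This takes polynomial time. The relation $\preceq$ is also decidable in polynomial time: by (1) and (2), it suffices to evaluate $\mathcal O$ on the auxiliary values computed from the specification.

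The proofs of Lemmas 1 and 2 concern this explicit sequence of assignments. They use only induction along the sequence, along a specification, and along a cutting planes derivation evaluated at a given assignment. All the induction statements are polynomial-time predicates, so these proofs are available in PV. Induction along the tables and the closure condition puts the signature of every firing on the list.

The pigeonhole principle now bounds the number of dominance firings by $K'$. By Lemma 1, the run ends within the limit and satisfies the final constraints. These include $\bot$, a contradiction.

For the two consequences, note that $L$ and all loads are at most $|\Pi|$. Lemma 3 gives $K\le|\Pi|^{O(1)}$ in the first case and $K\le2^{O(\sqrt{|\Pi|})}$ in the second. Conversely, cutting planes and redundance with the trivial order simulate extended resolution, which simulates DRAT (Kiesl, Rebola-Pardo, and Heule 2018). ∎

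## Appendix B: Proofs for Section 4

**Proof of Lemma 4.** If some cell is faulty, set the flag and value of the first such cell to zero. This clears its cost bit and affects no earlier bit. If there are no faults but the active register has length below $N$, extend it by one correct cell, with an arbitrary value if that cell is an input. If groups 1 and 2 are zero but group 3 is not, flip $e$. Each of these moves lowers the cost, so locally optimal states are valid.

Now take a valid state with active input $x$ and $\mathrm{val}(f(x))<\mathrm{val}(x)$. Let $h$ be the passive length. One of the following moves preserves validity and lowers the cost.

- If $e=1$ and $h>0$, clear passive cell $h$. This lowers group 6.
- If $e=1$ and $h=0$, flip $e$. This lowers group 5.
- If $e=0$ and $h<N$, append the next cell of the evaluation on $f(x)$. This lowers group 6.
- If $e=0$ and $h=N$, flip $\pi$ and $e$. The new active input is $f(x)$, so this lowers group 4. ∎

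**Proof of Lemma 5.** The map $\sigma_\mu$ sends the clause of (5) for $(i,T)$ and an assignment $\eta$ to the clause for $(i,T\triangle(\mu\cap Y_i))$ and $\eta\oplus(\mu\cap Y_i)$. It also preserves the set of clauses containing the $q_i$. It is therefore a symmetry.

Each $g_i$ contributes a bounded number of clauses and variables. Each state variable lies in at most two moves, so the variables of $g_i$ are moved by at most 16 listed symmetries. This gives the size bound. In a model, all $q_i$ are true, $(y,\vec p)$ is arbitrary, and (5) determines the other variables.

Let $\tau$ be any symmetry. It fixes $q_1$, the only unit clause. The only clause containing $\overline q_i$ is $\overline q_i\lor q_{i+1}$, so by induction $\tau$ fixes every $q_i$. The image of $q_i\lor v_i$ then shows that $\tau$ fixes each parameter and either fixes or negates each state variable. As $\tau$ maps models to models, it acts as claimed. ∎

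**Proof of Lemma 6.** Let $B(x,h)$ be the register content consisting of the first $h$ cells of the evaluation on $x$. Call it *long* if $h\ge N-5n$. A long content determines its input $x$. Call the pair $(x,h),(x',h')$ *far* if

- $h\ge N-5n$ and $x\ne x'$, or
- $h=N$ and $h'<N-5n$.

For a far pair there are $5n$ fingerprint positions $i$ at which the value bit of $B(x,h)\oplus B(x',h')$ is $p_{i,E(x)_i}$ or $p_{i,0}\oplus p_{i,1}$. In the first case, the codewords differ in at least $10n$ positions, and at most $5n$ of these are not live in $B(x,h)$. In the second case, take the last $5n$ positions.

For uniformly random $\vec p$, these bits are uniform and independent. A given set in $\Delta$ therefore exchanges the two contents in a given register with probability at most $2^{-5n}$. The union bound over sets, registers and far pairs is
$$2^{n+1}\cdot2\cdot4^n(N+1)^2\cdot2^{-5n}<1.$$
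Fix $\vec p$ so that no such exchange is possible.

Consider a $\Delta$-descent from the start state. All its states are valid, because groups 1–3 start at zero. We prove the following invariant, in which $x$ denotes the active input:

> If the passive register is long, its input is at least $x-1$.

Initially the passive register is not long. Consider a transition from active input $x$ to active input $x'$. The cost does not rise, so $x'\le x$.

*The selector is unchanged.* The active register has length $N$ before and after, so $x'=x$. If the new mode is $e=0$, the invariant follows from group 3. If the new mode is $e=1$, then group 5 shows that the old mode was also $e=1$, and group 6 shows that the passive length has not increased. If the passive register is now long, it was long before and had the same input. The invariant is preserved.

*The selector is flipped.* The new passive register previously held $B(x,N)$. If it is long, its input is still $x\ge x'$, which preserves the invariant. The new active register holds $B(x',N)$, so it was previously long and had input $x'$. The invariant for the old state gives $x'\ge x-1$.

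Each transition thus lowers the active input by at most one. This input starts at $2^n-1$, and by Lemma 4 it is 0 in every locally optimal state. ∎

## Appendix C: Proofs for Section 5

**Proof of Lemma 7.** By Lemma 5, the witness of each step flips a fixed set of state variables. Let $\Delta$ consist of these at most $L\le2^{n/5}$ sets. Choose $\vec p$ by Lemma 6, and run the proof from the start state, with arbitrary values for extension variables.

By Definition 2, the current assignment remains a model of $F$ with the same parameters, and the firings form a $\Delta$-descent. The run ends by Lemmas 1 and 2, and its final state is locally optimal. If no step is busy, then $H\le L2^{n/2}$, and Lemma 1 allows only $O(2^{9n/10})$ firings. This contradicts Lemma 6.

Now suppose that the proof is direct and has at most $n$ busy steps. Before choosing $\vec p$, add to $\Delta$ the linear span over $\mathbb F_2$ of their sets. Then $|\Delta|\le L+2^n\le2^{n+1}$.

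In the resulting run, the dominance steps that are not busy fire at most $2^{7n/10}$ times in total. All other changes of state come from busy steps. Merge each maximal stretch of these changes into a single transition, which flips a set in the span and does not raise the cost. This gives a $\Delta$-descent with at most $2\cdot2^{7n/10}+1$ transitions, again contradicting Lemma 6. ∎

**Proof of Theorem 3.** Take the order in force at a busy step. Call a specification constraint *proper* if it contains a variable moved by its own witness. Any other constraint is unchanged by its witness, and so is implied by its predecessors. Hence the proper constraints entail $\mathcal S$.

When the step fires at $\alpha$, choose $\rho$ with $\mathcal S(\alpha,\alpha\circ\omega,\rho)$. By (4), some $Q\in\mathcal O$ is false there. Record $Q$, its left value, and the left values of all proper constraints.

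If a later firing at $\beta$ had the same record, then $\mathcal S$ would be true and $Q$ false at $(\beta,\alpha\circ\omega,\rho)$. But $\beta\preceq\alpha\circ\omega\preceq\alpha\circ\omega$, so (2) makes $\mathcal O$ true there. All records are therefore distinct.

Assign each proper constraint $C$ to one of its variables that its witness moves. Suppose that $C$ is the $k_C$-th last constraint assigned to that variable. Then it is counted at least $k_C$ times in $T$, so $\sum_Ck_C|C|\le T$. Put $\theta=\sum_C1/k_C$. Cauchy–Schwarz gives $\sum_C\sqrt{|C|}\le\sqrt{T\theta}$. By (6), there are at most $T\cdot2^{4\sqrt T+4\sqrt{T\theta}}$ records. Since the step is busy,
$$n/2<6\sqrt T+4\sqrt{T\theta},\qquad\text{so}\qquad T(1+\theta)=\Omega(n^2).$$

If $t=0$, then $\theta=0$. Otherwise $\theta$ is a sum of $t$ harmonic sums with at most $T$ terms in total, and concavity gives $\theta\le t(1+\ln(1+T/t))$. The first claim is trivial for $T>n^2$, and otherwise follows from $\theta=O(t\log n)$. If $T=O(n)$, then $\theta=\Omega(n)$, and the same inequality forces $t=\Omega(n)$. ∎

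**Proof of Theorem 4.** Given $\Gamma$, construct $I(\Gamma)$ and obtain a proof from the algorithm. Run it from the model with the all-zero state. By Lemmas 1 and 2, this takes the stated time. The final assignment satisfies $F$ and all lex-leader conditions, so Lemma 4 yields a solution.

Under the three sets of assumptions, Lemma 3 bounds the capacity by $N^{O(1)}$, $2^{N^{o(1)}}$ and $2^{O(N^{1-\varepsilon/2})}$, respectively. ∎

## Appendix D: Proof of Theorem 5

Put $r=2^{t-1}<2n$ and $k=\lceil n/r\rceil$. Split the positions into consecutive blocks $0,\dots,r-1$ of length at most $k$, allowing empty blocks. Let $U_j,V_j$ be the binary values of block $j$ in $\vec u,\vec v$. The auxiliary variables are a bit $s$ and the $t-1$ bits of a number $J$.

For a conjunction $\gamma$ of auxiliary literals and $\delta\in\{0,1\}$, write $\gamma\Rightarrow U_j-V_j\ge\delta$ for
$$2^k\sum\nolimits_{\ell\in\gamma}\overline\ell+U_j-V_j\ge\delta,$$
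and similarly with $U_j$ and $V_j$ exchanged. We call $\gamma$ the *guard*. From the negation of such a constraint, weakening and division derive every literal of the guard and the negated block inequality.

**The Order.** Let $\mathcal O=\{s\ge1\}$. For $j=0,\dots,r-1$ in turn, add the following constraints to $\mathcal S$.

| | Constraint | Witness |
|---|---|---|
| $(a_j)$ | $J>j\Rightarrow U_j=V_j$ | $J\mapsto j$ |
| $(b_j)$ | $J=j\land s\Rightarrow U_j<V_j$ | $s\mapsto0$ |
| $(c_j)$ | $J=j\land\overline s\Rightarrow U_j\ge V_j$ | $s\mapsto1$ |
| $(d_j)$ | $J=j\land\overline s\Rightarrow U_j>V_j$ | $J\mapsto j+1$ |

Here $(a_j)$ stands for two inequalities for each of the at most $t-1$ maximal dyadic intervals in $\{j+1,\dots,r-1\}$. For $j=r-1$, we use $\le$ in $(b_j)$ and the witness $s\mapsto1$ in $(d_j)$. There are $O(rt)$ constraints of size $O(k^2+tk)$, which gives the size bound.

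In each redundance step, the negated constraint supplies its guard. A goal that is unchanged, or whose guard is falsified by the witness or by these literals, follows immediately. The remaining goals are as follows.

- For $(a_j)$, we need $U_i=V_i$ for $i<j$. This follows from $(a_i)$, since the violated dyadic interval lies inside one of its intervals.
- For $(b_j)$, no goal remains.
- For $(c_j)$, the negation gives $U_j<V_j$, which proves the substituted $(b_j)$.
- For $(d_j)$, the negation and $(c_j)$ give $U_j=V_j$, and $(a_i)$ gives $U_i=V_i$ for $i<j$. These prove the substituted $(a_i)$ for $i\le j$, or the substituted $(b_j)$ if $j=r-1$.

Thus $\mathcal S$ is a specification. It says that $J$ is the first differing block, or the last block if there is none, and that $s=1$ exactly when $\vec u\le_{\rm lex}\vec v$.

**Reflexivity and Transitivity.** When $\vec u=\vec v$, constraint $(d_j)$ yields the clause $J\ne j\lor s$. Resolving on the bits of $J$ proves (1).

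For (2), consider any values of the three indices together with the signs $1,1,0$. Let $j$ be the least of the indices. The constraints whose guards hold include
$$U_j\le V_j,\qquad V_j\le V'_j,\qquad V'_j\le U_j,$$
and at least one of them is available in strict form. Adding the three guarded constraints cancels the blocks. Division then gives a clause over auxiliary variables that excludes the chosen values. There are $r^3$ cases, and resolving their clauses proves (2) in polynomial size.

**Breaking a Symmetry.** Load this order over the variables $\vec z$ of $F$, and keep $\mathcal C=F$. For each listed $\sigma$, take fresh extension variables $J',s'$ and derive $\mathcal S(\vec z,\vec z{\upharpoonright}_\sigma,J',s')$ by the redundance steps above. Their witnesses fix $\vec z$, so the order goals are instances of (1).

Then derive $s'\ge1$ by dominance with witness $\sigma$. The core goals hold because $\sigma$ is a symmetry. Under the assumption $s'=0$, the order goals require us to exclude $s=0$ in $\mathcal S(\vec z{\upharpoonright}_\sigma,\vec z,J,s)$ and $s=1$ in $\mathcal S(\vec z,\vec z{\upharpoonright}_\sigma,J,s)$.

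In both cases, for any values of $J$ and $J'$, block $\min(J,J')$ is subject to two opposite inequalities, at least one of them strict. Addition, division and resolution over the $r^2$ cases prove the goal as before.

The derived constraints entail the lex-leader condition for $\sigma$. The dominance step applies only when $\alpha\circ\sigma<_{\rm lex}\alpha$, so the proof is direct. ∎
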